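# Average Age of Information in a Multisource Ber/Geo/1/1 Preemptive Queue Is Pareto Optimal Within a Sharp Factor of $1+\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how far the average age of information (AoI) of a multi-source Ber/Geo/1/1 preemptive queue can be lowered by redesigning the transmitter. Zhang and Chen gave this average in closed form for independent Bernoulli sources with source-dependent success probabilities. We prove that, for all parameters, no causal policy divides the average AoI of every source by more than $1+\sqrt2$, even with unlimited storage. The constant is best possible. More generally, the sources improved by a factor of at least $c>1$ supply at most a fraction $2c/(c^2-1)$ of the updates that the preemptive queue admits. If the transmitter can store $B$ updates, the best constant is exactly $2$ for $B=1$, exceeds $2.1$ for $B=2$, and equals $1+\sqrt2-\Theta(B^{-2})$ in general.

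## I. Introduction

A vehicle that reports to roadside infrastructure typically carries several sensors and one radio. The sensors compete for an unreliable channel, and the receiver needs a recent reading from each. The age of information (AoI) of a source measures how old its latest received reading is [2].

Queueing models give the AoI under fixed packet management rules. Yates and Kaul [3] treated multiple Poisson sources, and Akar and Doğan [4] gave a numerical method for discrete-time systems. Zhang and Chen [1] studied a bufferless transmitter that retransmits after failures and lets new updates preempt the current one. They derived the probability mass function (p.m.f.) and average of the per-source AoI under heterogeneous service times.

Other works ask which rule should be used. Preemption has been optimized for one source [6], [7], and probabilistic preemption has been analysed for several [5]. For one source with a transmission cost, threshold rules are known to be optimal [9]–[11]. Kadota and Modiano [8] proved a lower bound for all causal multi-source policies. They also gave a policy within a factor of 4 of the optimal weighted AoI, using one buffer per source.

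To our knowledge, the distance between the formula of [1] and the best achievable AoI has not been determined. Any one source can be helped at the expense of the others, so we ask how much can be gained for all sources together, or for a prescribed part of them. The bound of [8] cannot give a constant below 4, since it lies that far below the formula for many identical sources at unit load on a poor channel. Our contributions are as follows.

- For all parameters and all causal policies, a gain common to all sources is at most $1+\sqrt2$. We find the sharp bound for each overall generation probability in $(0,1)$ and each share of improved traffic (Theorems 1 and 2).
- With storage for $B$ updates, the supremum of the common gain is $2$ for $B=1$ and $1+\sqrt2-\Theta(B^{-2})$ in general (Theorem 3). Its exact value for $2\le B<\infty$ is left open.
- We bound the corresponding gains for higher moments. We also show that no constant bound holds if the transmitter of [1] loses either preemption or retransmission (Propositions 1 and 2).

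Our main tool is a version of the known single-source bound with an explicit remainder. The remainder shows that a nearly extremal policy must select almost the same updates as a threshold rule. That selection ignores the channel, so the storage has to absorb the channel's fluctuations. This balance between storage and a quadratic penalty follows the idea of the square-root law of Berry and Gallager [13].

Section II gives the model and Section III the results. Section IV evaluates the bounds, and Section V concludes. Two longer proofs are in the Appendix.

## II. System Model

There are $N$ sources. At the end of slot $t\ge1$, source $i$ generates an update with stamp $t$ with probability $q_i\in(0,1]$, independently across sources and slots. The transmitter may send one stored update per slot.

The channel is described by independent uniform variables $\xi_t\in[0,1]$, independent of the sources. A source-$i$ update sent in slot $t$ is received if and only if $\xi_t\le\gamma_i$, where $\gamma_i\in(0,1]$.

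At the end of a slot, the transmitter learns the outcome, sees the new updates, and keeps at most $B\in\{1,2,\dots,\infty\}$ updates. A *policy* is any rule for keeping and sending updates that depends only on the past and on independent randomness. A slot counts as idle unless the update sent is fresher than all those already received from its source. A *delivery* is a success in a slot that is not idle.

The storage starts empty. Let $U_i(t)$ be the largest source-$i$ stamp delivered in slots $1,\dots,t$, or $0$ if there is none. With the convention of [1], the AoI is $\Delta_i(t+1)=h_i(t)+1$, where $h_i(t):=t-U_i(t)$. Put

$$
\overline\Delta_i:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\Delta_i(t)],\qquad A_i:=\overline\Delta_i-1 .
$$

The *preemptive policy* of [1] has $B=1$. Whenever updates are generated, a uniformly chosen one replaces the stored update. It is sent until it is delivered or replaced. Let $p_i$ be the probability that a source-$i$ update is generated and chosen in a given slot, and let

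$$
p:=\sum_ip_i=1-\prod_i(1-q_i),\qquad s_i:=\frac{p_i}{p}.
$$

We call $s_i$ the *share* of source $i$. We also write

$$
G:=-\ln(1-p),\qquad \omega:=\frac{G}{e^G-1}\in[0,1),
$$

with $G=\infty$ and $\omega=0$ when $p=1$.

By [1, Theorem 1], the preemptive policy has average AoI $\overline\Delta_i^\circ=A_i^\circ+1$, where

$$
A_i^\circ=\frac{\gamma_i+(1-\gamma_i)p}{\gamma_ip_i}
=\frac1{s_i}\left(\frac1{\gamma_i}+\frac{1-p}{p}\right)
=\frac1{s_i}\left(\frac1{\gamma_i}+\frac\omega G\right). \tag{1}
$$

The *gain* of source $i$ under another policy is $\overline\Delta_i^\circ/\overline\Delta_i$. Define

$$
c_B:=\sup\ \min_i\ \overline\Delta_i^\circ/\overline\Delta_i ,
$$

where the supremum is over all $N$, $(q_i)$, $(\gamma_i)$ and all policies with storage $B$.

## III. Limits on Improving the Per-Source AoI

We first bound the delivery rates and convert them into bounds on the AoI. We then construct a matching policy and study finite storage.

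### A. Constraints on the Delivery Rates

Fix a policy, and let $n_i(T)$ count the source-$i$ deliveries in the first $T$ slots. Fix a sequence of horizons along which every $\mathbb E[n_i(T)]/T$ converges, and call the limit $r_i$. In the lower-bound proofs, $T$ tends to infinity along this sequence.

**Lemma 1.** *We have $r_i\le q_i\le s_iG$ and $\sum_ir_i/\gamma_i\le1$. If $B=1$, then also $\sum_is_ir_iA_i^\circ\le1$.*

*Proof.* Clearly $r_i\le q_i$. If $H$ other sources generate in the same slot, a source-$i$ update is chosen with probability $1/(H+1)=\int_0^1(1-v)^H\,dv$. Since $1-q_jv\ge(1-q_j)^v$, for $p<1$ we get

$$
p_i=q_i\int_0^1\prod_{j\ne i}(1-q_jv)\,dv\ \ge\ q_i\int_0^1(1-p)^v\,dv=\frac{q_ip}{G}.
$$

By causality, $r_i/\gamma_i$ is the expected fraction of slots spent on source $i$. These fractions sum to at most one.

If $B=1$, each delivery is followed by idle slots until the next generation. Their expected number is $(1-p)/p$, and the idle periods of different deliveries are disjoint. Hence $\sum_ir_i\big(1/\gamma_i+(1-p)/p\big)\le1$, which is the last claim by (1). ∎

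### B. A Single-Source Bound With a Remainder

Consider one source with finite average AoI, and omit its index. For a horizon $T$, call a stamp *delivered* if its update is delivered by slot $T$. For each generated stamp $g\le T$, let $X_g$ be the distance from $g$ back to the largest smaller delivered stamp, or to $0$ if there is none.

Given a threshold $\ell\ge0$, call $g$ *irregular* in either of two cases:

- $g$ is delivered and $X_g\le\ell$;
- $g$ is not delivered and $X_g>\ell$.

Thus the irregular stamps are those on which the policy disagrees with the threshold rule. Put

$$
Z:=\sum_{g\text{ irregular}}|X_g-\ell|,\qquad d:=\limsup_T\frac{\mathbb E[Z]}{T}.
$$

**Lemma 2.** *We have $r>0$. For any finite $Q\ge q$, take $z=r/Q$ and $\ell=1/r-1/Q$. Then*

$$
rA\ \ge\ \frac{1+z^2}{2}+zd. \tag{2}
$$

The first term corresponds to the threshold optimum of [9]–[11]. The remainder $zd$ is needed for finite storage.

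*Proof.* First let $\ell\ge0$ be arbitrary, and write $h=\ell-(\ell-h)^++(h-\ell)^+$. The $n=n(T)$ deliveries split the horizon into at most $n+1$ runs. On each run, $h$ takes distinct positive integer values. Therefore

$$
\sum_{t\le T}(\ell-h(t))^+\le(n+1)\ell^2/2 .
$$

The generation at the end of slot $t$ is independent of $h(t)$. Also $h(g)\ge X_g$, and the $X_g$ of the delivered stamps sum to $U(T)$. It follows that

$$
Q\,\mathbb E\sum_{t\le T}(h(t)-\ell)^+\ \ge\ \mathbb E\sum_g(X_g-\ell)^+=\mathbb E\big[U(T)-n\ell+Z\big].
$$

Since $h$ rises by at most one per slot, $h(T)^2/2\le\sum_{t\le T}h(t)$. The average AoI is finite, so $\mathbb E[U(T)]=T-O(\sqrt T)$. Combining these facts gives

$$
A\ \ge\ \ell-\frac{r\ell^2}{2}+\frac{1-r\ell+d}{Q}.
$$

If $r=0$, this fails for large $\ell$. Hence $r>0$, and substituting $r\ell=1-z$ gives (2). ∎

### C. The Lower Bound for All Policies

**Theorem 1.** *Consider any parameters and any policy. Suppose that sources of total share $\sigma>0$ all have gain at least $c>1$. Then*

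$$
\sigma\le\frac{2c}{c^2-\omega^2},\qquad\text{equivalently}\qquad c\le\frac1\sigma+\sqrt{\frac1{\sigma^2}+\omega^2}. \tag{3}
$$

*If $B=1$, then $c\le2/\sigma$. In particular, some source has gain at most $1+\sqrt{1+\omega^2}<1+\sqrt2$, and at most $2$ if $B=1$.*

*Proof.* Put

$$
b_i:=\frac{r_i}{s_i\gamma_i},\qquad z_i:=\frac{r_i}{s_iG}.
$$

By Lemma 1, $z_i\le1$ and $\sum_is_ib_i\le1$. By (1), $r_iA_i^\circ=b_i+\omega z_i$.

A gain of at least $c>1$ implies $cA_i\le A_i^\circ$. Lemma 2 with $Q=s_iG$ then gives

$$
e_i:=r_iA_i^\circ-\frac c2(1+z_i^2)\ \ge\ cz_id_i\ \ge\ 0. \tag{4}
$$

If $p=1$, then $z_i=0$, and $e_i\ge0$ follows from Lemma 2 with $Q=1$. Completing the square yields

$$
b_i=\frac{c^2-\omega^2}{2c}+\frac c2\left(z_i-\frac\omega c\right)^2+e_i. \tag{5}
$$

Multiplying by $s_i$ and summing over the given sources proves (3).

For $B=1$, (4) gives $r_iA_i^\circ\ge c/2$ for each given source. The last claim of Lemma 1 then gives $\sigma c/2\le1$. ∎

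### D. A Policy That Approaches the Bound

We use a finite-storage variant of maximum-age-first scheduling (see, e.g., [12]), which we call the *list policy*.

- The sources are kept in a list, initially in uniformly random order. A source moves to the back upon each of its deliveries.
- Only the newest available update of each source is eligible for storage. Among these, the $B$ nearest the front are kept.
- The stored update nearest the front is sent.

To describe its performance, consider the Markov chain

$$
n\ \mapsto\ \min\{B,\ (n-\chi)^++Y\}, \tag{6}
$$

where $\chi$ is Bernoulli$(\gamma)$ and $Y$ is Poisson$(\lambda)$, drawn independently at each step. Let $\theta_B(\gamma,\lambda):=\gamma\Pr\{n\ge1\}$ be its stationary throughput. It is continuous in $\lambda$. By coupling, it is nondecreasing in $B$ and $\lambda$. Moreover,

$$
\frac1{\theta_B}\le\frac1{\theta_1}=\frac1\gamma+\frac1{e^\lambda-1}\le\frac1\gamma+\frac1\lambda,
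\qquad \lim_{B\to\infty}\theta_B=\min\{\gamma,\lambda\}. \tag{7}
$$

For $\lambda<\gamma$, the limit holds because the chain is dominated by a stable infinite queue, so its loss rate vanishes. For $\lambda\ge\gamma$, it follows by monotonicity.

**Lemma 3.** *Fix $\gamma$, $\lambda>0$ and $B<\infty$. Apply the list policy to $M$ identical sources with parameters $(q,\gamma)$, where $M\to\infty$ and $Mq\to\lambda$. Then all sources have the same average AoI $\overline\Delta$, and*

$$
\limsup_{M\to\infty}\frac{\overline\Delta}{M}\ \le\ I_B(\gamma,\lambda):=\int_0^1\frac{v\,dv}{\theta_B(\gamma,\lambda v)} .
$$

Appendix A contains the proof.

**Theorem 2.** *For every $p\in(0,1)$ and $\sigma\in(0,1]$, both bounds on $c$ in Theorem 1 are approached arbitrarily closely, on a set of share at least $\sigma$, by systems of identical sources with finite storage. In particular,*

$$
c_1=2,\qquad c_\infty=1+\sqrt2 .
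$$

*Proof.* Take $N$ sources with $q_i=1-e^{-G/N}$ and $\gamma_i=\gamma$. Apply the list policy to $\lceil\sigma N\rceil$ of them and ignore the rest. By (1) and Lemma 3, the lower limit of their gain as $N\to\infty$ is at least

$$
\frac{1/\gamma+\omega/G}{\sigma\,I_B(\gamma,\sigma G)}. \tag{8}
$$

For $B=1$, (7) gives $I_1\le1/(2\gamma)+1/(\sigma G)$. Letting $\gamma\to0$ yields the gain $2/\sigma$.

Now suppose that $z:=\gamma/(\sigma G)\le1$. By (7) and dominated convergence, $I_B\to(1+z^2)/(2\gamma)$ as $B\to\infty$. Hence (8) tends to

$$
\frac{2(1/\sigma+\omega z)}{1+z^2}. \tag{9}
$$

Let $c$ be the upper bound in (3), and choose $z=\omega/c$. This is admissible: $c\ge2$ and $G\omega\le2$ give $z\le1$ and $\gamma=\sigma G\omega/c\le1$. Since $2/\sigma=(c^2-\omega^2)/c$, (9) equals $c$. ∎

The same formulas identify the channels on which a common gain above $2$ is possible.

**Corollary 1.** *Let $\gamma_{\rm c}:=\max_{G>0}G^2/(e^G-1)\approx0.6476$. If all $\gamma_i\ge\gamma_{\rm c}$, then under every policy some source has gain at most $2$. For each $\gamma<\gamma_{\rm c}$, some system with all $\gamma_i=\gamma$ admits a common gain above $2$.*

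*Proof.* Suppose all gains are at least $c>1$, and choose a source with $b_i\le1$. Since $\gamma_i\ge\gamma_{\rm c}$, we have $z_i=b_i\gamma_i/G\ge b_i\omega$. Thus $z_i(\omega-z_i)\le1-b_i$, that is, $r_iA_i^\circ\le1+z_i^2$. Now (4) gives $c\le2$.

If $\gamma<\gamma_{\rm c}$, choose $G$ with $\gamma<G\omega$ and take $\sigma=1$. Then $0<z<\omega$, so (9) exceeds $2$. ∎

### E. Dependence on the Storage Size

The construction uses more storage as the gain approaches $1+\sqrt2$. The next lemma shows that this cannot be avoided by any policy or any heterogeneous choice of parameters.

**Lemma 4.** *There is an absolute constant $\kappa>0$ with the following property. If a policy with storage $B<\infty$ gives every source a gain of at least $1+\sqrt2-\varepsilon$, then $\varepsilon\ge\kappa/B^2$.*

Appendix B contains the proof.

**Theorem 3.** *For every finite $B\ge1$,*

$$
\frac{\kappa}{B^2}\ \le\ 1+\sqrt2-c_B\ \le\ \frac3{B^2}. \tag{10}
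$$

*Moreover, $c_2>2.1$, and for $B\ge3$,*

$$
c_B\ \ge\ 1+\sqrt{1+\frac{\sin(2\pi/B)}{2\pi/B}} . \tag{11}
$$

*Proof.* The left inequality in (10) is Lemma 4. For the other claims, put

$$
f_B(u):=\frac{1+u+\dots+u^B}{1+u+\dots+u^{B-1}} .
$$

When $\lambda=\gamma u$, the transition matrix of (6) is $\mathrm{Id}+\gamma\mathcal L+O(\gamma^2)$. Here $\mathcal L$ is the generator of the M/M/1/$B$ queue with arrival rate $u$ and service rate $1$. Hence $\theta_B(\gamma,\gamma u)/\gamma\to u/f_B(u)$ as $\gamma\to0$.

Take $\sigma=1$ and $G=\rho\gamma$ in (8), and let $\gamma\to0$. Dominated convergence, justified by (7), gives

$$
c_B\ \ge\ \frac{\rho(1+\rho)}{\int_0^\rho f_B(u)\,du}\qquad\text{for every }\rho>0. \tag{12}
$$

For $B=2$ and $\rho=7$, the right side is $56/(24.5+\ln8)>2.1$.

Let $B\ge3$. The function $f_B(u)-\max\{1,u\}$ is nonnegative. Substitute $u=e^{-t}$ on $(0,1)$ and $u=e^t$ on $(1,\infty)$ to obtain

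$$
\int_0^\infty\big(f_B(u)-\max\{1,u\}\big)\,du
=\int_0^\infty\frac{2\sinh2t-2\sinh t}{e^{Bt}-1}\,dt=\frac{\eta-1}{2},
\qquad \eta:=\frac{2\pi/B}{\sin(2\pi/B)} .
$$

The last equality uses $\cot x-\cot2x=1/\sin2x$ and, for $a=1,2$,

$$
\int_0^\infty\frac{\sinh at}{e^{Bt}-1}\,dt=\sum_{n\ge1}\frac{a}{n^2B^2-a^2}=\frac1{2a}-\frac{\pi}{2B}\cot\frac{\pi a}{B}.
$$

So for $\rho\ge1$, the denominator in (12) is at most $(\rho^2+\eta)/2$. The choice $\rho=\eta\big(1+\sqrt{1+1/\eta}\big)$ gives (11).

The right inequality in (10) follows from (11) and $\sin x/x\ge1-x^2/6$ when $B\ge3$. For $B\le2$, it follows from $c_B\ge2$. ∎

### F. Higher Moments and Other Bufferless Policies

For an integer $k\ge1$, let $\|\Delta_i\|_k:=\big(\limsup_TT^{-1}\sum_{t\le T}\mathbb E[\Delta_i(t)^k]\big)^{1/k}$, with the upper limit taken over all horizons. Define $c_B^{(k)}$ like $c_B$, using this norm in place of the average AoI.

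**Proposition 1.** *We have $c_1^{(k)}=((k+1)!)^{1/k}$ and $c_1^{(k)}\le c_\infty^{(k)}\le c_1^{(k)}+1$.*

*Proof.* By [1, Theorem 1], the preemptive policy has p.m.f. $\gamma_ip_i\sum_{j=0}^{n-2}\alpha^j\beta^{n-2-j}$ for $n\ge2$, where $\alpha,\beta$ are the roots of

$$
(x-1)\big(x-(1-\gamma_i)(1-p)\big)+\gamma_ip_ix .
$$

This quadratic is nonpositive at $1-p$ and positive at $1$. Its roots have nonnegative sum and product, so they lie in $[0,1)$. The AoI is therefore a sum of two independent geometric variables on $\{1,2,\dots\}$.

Such a variable $W$ satisfies $\mathbb E[W^k]\le\mathbb E[W(W+1)\cdots(W+k-1)]=k!\,(\mathbb EW)^k$. Minkowski's inequality gives

$$
\|\Delta_i^\circ\|_k\le(k!)^{1/k}(1+A_i^\circ)=(k!)^{1/k}\left(1+\frac1{s_i\gamma_i}+\frac{1-p}{p_i}\right). \tag{13}
$$

Under any policy, a run of $m$ slots between deliveries contributes at least $\sum_{j=1}^m(j+1)^k\ge m(m+1)^k/(k+1)$ to the sum of $k$th powers. By Jensen's inequality,

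$$
\|\Delta_i\|_k\ge(k+1)^{-1/k}(1+1/r_i). \tag{14}
$$

The AoI also exceeds the time since the last generation. In the limit, that time dominates an exponential variable of mean $(1-q_i)/q_i$. Since $p_i\ge q_i\prod_{j\ne i}(1-q_j)$, we obtain

$$
\|\Delta_i\|_k\ge(k!)^{1/k}(1-p)/p_i. \tag{15}
$$

By Lemma 1, some source has $r_i\le s_i\gamma_i$. If $B=1$, some source has $r_iA_i^\circ\le1$. Applying (13)–(15) to these sources gives the two upper bounds.

For the lower bound, take all $q_i=\gamma_i=1$ and let $N\to\infty$. The preemptive policy makes $\Delta_i-1$ geometric with mean $N$, while round robin makes it uniform on $\{1,\dots,N\}$. The ratio of the norms tends to $((k+1)!)^{1/k}$. ∎

Finally, the bounded common gain depends on both features of the transmitter in [1].

**Proposition 2.** *Suppose the reference policy is changed to discard an update after one failure, or to block new updates while it is busy. In either case, the common gain in average AoI achievable with $B=2$ is unbounded over the parameters.*

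*Proof.* Let $m\ge1$. Without retransmission, one source with $q=\gamma=1/m$ has average AoI $m^2+1$. Formula (1) shows that $2m$ is achievable.

Without preemption, take $q_1=1$, $\gamma_1=1/m$ and $q_2=\gamma_2=m^{-3}$. Each service belongs to source 2 with probability $m^{-3}/2$, and the mean service time lies in $[m,m+1/2]$. Hence $1/(3m^4)\le r_2\le1/(2m^4)$, and Lemma 2 gives $\overline\Delta_2\ge m^4$.

During a source-2 service of length $S$, the AoI of source 1 sums to at least $S(S+1)/2$, which has mean $m^6$. Thus $\overline\Delta_1\ge m^2/3$.

With $B=2$, keep the newest update of each source and assign each slot by a fair coin. Each source then sees a single-source preemptive queue with success probability $\gamma_i/2$. By (1), the averages are $2m+1$ and $3m^3$. Both gains are at least $m/9$. ∎

## IV. Numerical Results

The values below are evaluations of the formulas in Section III. The first table gives the supremum of the common gain for a given $p$. It also gives the success probability used in the construction of Theorem 2.

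| $p$ | $\to0$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|
| $1+\sqrt{1+\omega^2}$ | 2.414 | 2.378 | 2.301 | 2.217 | 2.125 | 2.032 |
| $\gamma$ | $\to0$ | 0.042 | 0.129 | 0.217 | 0.292 | 0.290 |

The room for improvement is largest when updates are rare and the channel is poor, with load $Nq/\gamma$ near $1+\sqrt2$. Larger gains must be confined to part of the traffic. For example, (3) allows a gain of $3$ on a share of at most $3/4$, and a gain of $10$ on a share of at most $20/99$.

The second table gives the gains guaranteed by Theorem 2, (11) and (12), rounded down.

| $B$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Lower bound on $c_B$ | 2 | 2.106 | 2.188 | 2.279 | 2.325 | 2.391 | 2.408 |

## V. Conclusions

We determined how far causal control can lower the average AoI of all sources in the multi-source Ber/Geo/1/1 preemptive queue. Over all parameters, the sharp factor is $1+\sqrt2$ with unlimited storage and $2$ with the original storage for one update. With storage for $B$ updates, the factor falls short of $1+\sqrt2$ by $\Theta(B^{-2})$. The exact values of $c_B$ for $2\le B<\infty$, and of $c_\infty^{(k)}$ for $k\ge2$, remain open.

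## Appendix

### A. Proof of Lemma 3

The averages are equal by symmetry. Constants in this proof may depend on $\gamma$, $\lambda$ and $B$.

Condition on the history at the end of any slot $t$. Call a source *pending* until its first delivery after $t$, and let $R_i(t)$ be the number of slots until that delivery. Let $\tau_k$ be the number of slots that begin with exactly $k$ pending sources. Then $\sum_iR_i(t)=\sum_kk\tau_k$.

The pending sources always form the front of the list. They therefore have priority for both storage and transmission. Waiting for one of them to generate, and then for a success, gives

$$
\mathbb E[\tau_k]\le\frac1{1-(1-q)^k}+\frac1\gamma\le1+\frac1{kq}+\frac1\gamma . \tag{16}
$$

In particular, $\mathbb E[R_i(t)]=O(M\ln M)$, uniformly in the history.

Fix an integer $J\ge2$ and put $k_j=\lfloor jM/J\rfloor$. The number of stored updates of pending sources follows (6), with $Y$ counting the generations by pending sources that have no stored update. While at least $k_j$ sources are pending, where $j\ge1$, this count dominates a $\mathrm{Bin}(k_j-B,q)$ variable.

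The map (6) is monotone. Deliveries of pending sources thus dominate the departures of an initially empty queue with independent $\mathrm{Bin}(k_j-B,q)$ arrivals.

This comparison queue has $B+1$ states. Its transition matrix converges to the irreducible matrix of (6) with Poisson mean $\lambda j/J$. Hence its throughput $\theta$ converges to $\theta_B(\gamma,\lambda j/J)$, and its Poisson equation has a solution bounded uniformly in $M$. By optional stopping, its expected time to complete $m$ departures is $m/\theta+O(1)$. Therefore

$$
\sum_{k_j<k\le k_{j+1}}\mathbb E[\tau_k]\le\frac{(1+o(1))\,M/J}{\theta_B(\gamma,\lambda j/J)} .
$$

Using (16) for $k\le k_1$, we get

$$
\frac1{M^2}\sum_i\mathbb E[R_i(t)]\le\sum_{j=1}^{J-1}\frac{j+1}{J^2\,\theta_B(\gamma,\lambda j/J)}+O(1/J)+o(1), \tag{17}
$$

uniformly in the history. By (7), the integrand of $I_B$ is bounded, and it is continuous on $(0,1]$. So the sum in (17) tends to $I_B(\gamma,\lambda)$ as $J\to\infty$.

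It remains to pass from waiting times to ages. Write $h_i(t)$ as the time since the last source-$i$ delivery plus the time $w$ that the delivered update spent in storage. Before the first delivery, these parts are $t$ and $0$.

Summed over $t\le T$, the first part is at most $\sum_{t=0}^{T-1}R_i(t)$. For the second part, a delivery in slot $t$ contributes at most $wR_i(t)$, and $w$ is known at the end of that slot. The values of $w$ over all deliveries by slot $T$ sum to at most $BT$. Consequently,

$$
\frac1T\sum_{t\le T}\sum_i\mathbb E[h_i(t)]\le\sup_t\sum_i\mathbb E[R_i(t)]+O(M\ln M).
$$

Divide by $M^2$, and let $T$, $M$ and $J$ tend to infinity in this order. ∎

### B. Proof of Lemma 4

All implied constants in this proof are absolute. We may assume $\varepsilon\le1/100$, and Theorem 1 gives $\varepsilon>0$. Put

$$
c=1+\sqrt2-\varepsilon,\qquad \zeta=\omega/c,\qquad \bar b=\sum_is_ib_i .
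$$

*Step 1: The parameters are nearly extremal.* We have $(c^2-1)/(2c)\ge1-\varepsilon$. Summing (5) with weights $s_i$ gives

$$
(1-\bar b)+\frac{1-\omega^2}{2c}+\sum_is_i\left[\frac c2(z_i-\zeta)^2+e_i\right]\le\varepsilon , \tag{18}
$$

and every term on the left is nonnegative. Thus $p<1$ and $0.4\le\zeta\le0.42$. Since $\omega\le1/(1+G/2)$, we also get $G\le6\varepsilon$.

Each $b_i$ is at least $1-\varepsilon$ by (5), and $\bar b\le1$. Together with (18) and the Cauchy–Schwarz inequality, this gives

$$
\sum_is_i|b_i-1|\le2\varepsilon,\qquad\sum_is_i|z_i-\zeta|\le\sqrt\varepsilon .
$$

Let $\gamma(t)$ be the success probability of the update sent in slot $t$, with $\gamma(t)=0$ in idle slots. Put $\gamma^*=\zeta G$. Source $i$ occupies a fraction $s_ib_i$ of the slots, and $b_i\gamma_i=Gz_i$. Hence

$$
\lim_T\frac1T\sum_{t\le T}\mathbb E|\gamma(t)-\gamma^*|
=G\sum_is_i|z_i-\zeta b_i|+\gamma^*(1-\bar b)=O(G\sqrt\varepsilon). \tag{19}
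$$

*Step 2: Irregular stamps are rare.* For source $i$, use $Q_i=s_iG$ and the threshold $\ell_i$ of Lemma 2. By (18), the sources with $z_i<1/4$ have total share $O(\varepsilon)$. Since $q_i\le Q_i$, they generate stamps at total rate $O(G\varepsilon)$.

For every other source, (4) gives $d_i\le2e_i$. Its irregular stamps with $|X_g-\ell_i|>\sqrt\varepsilon/Q_i$ therefore occur at rate at most $2Q_ie_i/\sqrt\varepsilon$.

For its remaining irregular stamps, $X_g$ lies in a fixed set of at most $2\sqrt\varepsilon/Q_i+1$ positive integers. Also, $g-X_g$ is either $0$ or another stamp of that source. Counting pairs of generations shows that, whatever the policy, these stamps occur at rate at most

$$
q_i^2\left(\frac{2\sqrt\varepsilon}{Q_i}+1\right)\le Q_i(2\sqrt\varepsilon+G).
$$

Sum over the sources and use (18). The total rate of irregular stamps is $O(G\sqrt\varepsilon)$.

*Step 3: The deliveries in a window nearly equal a count that ignores its channel outcomes.* Consider a window $\mathcal W=\{a+1,\dots,a+L\}$ within the horizon. Let $D$ count the deliveries in its slots. Let $m_i$ and $\nu_i$ count, respectively, the delivered and the irregular source-$i$ stamps in $\mathcal W$. At most $B$ updates are stored at either end of the window, so

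$$
\Big|D-\sum_im_i\Big|\le B. \tag{20}
$$

For $t_0\le a$, let $K_i(t_0)$ be the largest $k$ for which source $i$ has generated stamps $t_1<\dots<t_k$ in $\mathcal W$ with $t_j-t_{j-1}>\ell_i$ for $1\le j\le k$. Changing $t_0$ changes $K_i$ by at most one, because $t_1$ can be deleted.

Let $u_i$ be the largest source-$i$ stamp that is at most $a$ and is delivered by slot $T$, or $0$ if there is none. We claim that

$$
|m_i-K_i(u_i)|\le\nu_i. \tag{21}
$$

The delivered stamps in $\mathcal W$ that are not irregular form an admissible sequence, so $m_i-\nu_i\le K_i(u_i)$. Conversely, take any admissible sequence with $t_0=u_i$. For each $j$, either $(t_{j-1},t_j]$ contains a delivered stamp, which then lies in $\mathcal W$, or $t_j$ is undelivered with $X_{t_j}>\ell_i$ and so is irregular. Hence $K_i(u_i)\le m_i+\nu_i$, which proves (21).

We have $u_i=U_i(a)$ unless a source-$i$ update is stored at the end of slot $a$. This exception applies to at most $B$ sources. With $K:=\sum_iK_i(U_i(a))$, (20) and (21) give

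$$
|D-K|\le2B+\sum_i\nu_i. \tag{22}
$$

The variable $K$ depends only on the history through slot $a$ and the generations in $\mathcal W$. It is therefore independent of $(\xi_t)_{t\in\mathcal W}$.

*Step 4: The storage must absorb the channel fluctuations.* Let $C$ count the slots $t\in\mathcal W$ with $\xi_t\le\gamma^*$. By causality,

$$
\mathbb E|C-D|\le\sum_{t\in\mathcal W}\mathbb E|\gamma(t)-\gamma^*|. \tag{23}
$$

The variable $C$ is binomial with variance $v=L\gamma^*(1-\gamma^*)$. Choose the smallest $L$ for which $v\ge144B^2$. Then $LG=O(B^2)$.

The fourth central moment of $C$ is at most $3v^2+v\le4v^2$, so Hölder's inequality gives $\mathbb E|C-\mathbb EC|\ge\sqrt v/2$. Since $C$ and $K$ are independent,

$$
\mathbb E|C-K|\ \ge\ \inf_x\mathbb E|C-x|\ \ge\ \tfrac12\,\mathbb E|C-\mathbb EC|\ \ge\ 3B. \tag{24}
$$

Split the horizon into consecutive windows of length $L$, average (22)–(24) over them, and let $T\to\infty$. By (19) and Step 2,

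$$
3B\le2B+O(LG\sqrt\varepsilon)=2B+O(B^2\sqrt\varepsilon).
$$

Hence $\varepsilon\ge\kappa/B^2$ for an absolute constant $\kappa>0$. ∎
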